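\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathcal{R}}
\newcommand{\Hc}{\mathcal{H}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\SHIQ}{\mathcal{SHIQ}}
\newcommand{\SHOI}{\mathcal{SHOI}}
\newcommand{\SHIc}{\mathcal{SHI}^{\circ}}
\newcommand{\TwoExp}{\textsc{2ExpTime}}
\newcommand{\sig}{\mathsf{sig}}
\newcommand{\key}{\mathsf{key}}
\newcommand{\val}{\mathsf{val}}
\newcommand{\cost}{\mathsf{cost}}
\newcommand{\later}{\mathsf{later}}
\newcommand{\acc}{\mathsf{acc}}
\newcommand{\univ}{\mathsf{univ}}

\title{UCQ Entailment in $\SHOI$ with Linear Inverse-Free Role Chains\\
Is Decidable Exactly When They Are Regular}
\author{Claude}
\date{Autonomous unpublished manuscript}

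\begin{document}
\maketitle

\begin{abstract}
Query answering in expressive Description Logics with role chain axioms
relies on regularity: the chains that imply a role have to form a regular
language. Particular non-regular axioms are known to cause undecidability,
but this does not tell us whether others could be admitted. We fix an
arbitrary finite set $\R$ of inverse-free role chain axioms and study
entailment of unions of conjunctive queries (UCQs) in $\SHOI$ extended with
$\R$, where the other role axioms do not use the roles of $\R$ on their
left-hand sides. If the recursion in $\R$ is linear, we show that the
problem is decidable if and only if $\R$ is regular. Without linearity, we
show that it is primitive recursive if and only if $\R$ is regular. Both
results also hold without nominals if non-recursive auxiliary chains are
allowed.
\end{abstract}

\section{Introduction}

Description Logics (DLs) describe a domain by means of concepts and roles.
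Besides axioms about concepts, expressive DLs have axioms about roles. The
most prominent one is transitivity, $r\circ r\sqsubseteq r$. More generally,
a role chain axiom $r_1\circ\dots\circ r_n\sqsubseteq r$ states that every
path with label $r_1\cdots r_n$ has an $r$-edge as a short-cut. Such axioms
make query answering difficult because a single query atom can then span an
arbitrarily long path.

Glimm, Horrocks, Lutz, and Sattler (2008) overcame this difficulty for
transitivity. They proved that entailment of unions of conjunctive queries
(UCQs) in $\SHIQ$ is decidable, with transitive roles allowed in the query.
Their rewriting splits a short-cut at an inner point of its path, which can
be done with finitely many choices of roles. Later work covers further role
chain axioms, provided that they are \emph{regular}, i.e., that the chains
implying each role form a regular language. Regularity says precisely that a
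finite amount of information is enough to split a short-cut.

We ask whether regularity is needed only by these methods or by the problem
itself. The known undecidability results use axioms that were designed for a
reduction. They leave room for well-behaved non-regular axioms. In
Propositional Dynamic Logic (PDL), for example, large families of
non-regular programs are decidable.

We fix an \emph{arbitrary} finite set $\R$ of inverse-free role chain axioms
and add it to $\SHOI$, the variant of $\SHIQ$ with nominals in place of
number restrictions. The remaining role axioms may not use the roles of $\R$
on their left-hand sides. If $\R$ is regular, then UCQ entailment is
\TwoExp-complete by known results. We prove the following.
\begin{itemize}
\item If $\R$ is not regular and its recursion is linear, then UCQ
  entailment is undecidable. Non-linear recursion among regular roles, such
  as transitivity of a regular role, is allowed here.
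\item If $\R$ is not regular, linear or not, then UCQ entailment is not
  primitive recursive.
\end{itemize}
The proofs use one nominal and two transitive roles, which occur in the
query. The nominal can be replaced with a third transitive role and
non-recursive chains of length three. Whether undecidability holds for every
non-regular $\R$ remains open. We reduce this to a sufficient condition on
words, which we verify in the linear case.

Section~\ref{s:pre} contains the definitions, and Section~\ref{s:rw}
discusses earlier work. Section~\ref{s:ex} explains the reduction on an
example. In Section~\ref{s:words}, we extract from $\R$ the words that the
reduction needs. Section~\ref{s:red} presents the reduction and the main
theorem. Complete proofs are in the appendix.

\section{Preliminaries}\label{s:pre}

\subsection{Role Boxes}

A \emph{role box} $\R$ is a finite set of axioms $w\sqsubseteq r$, where $r$
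is a role name and $w$ is a non-empty word of role names, read as a
composition. Thus, role boxes in this paper contain no inverse roles. We
write $\Sigma$ for the set of role names in $\R$.

For $r\in\Sigma$, let $L(r)\subseteq\Sigma^+$ be the set of words obtained
from $r$ by repeatedly replacing the right-hand side of an axiom with its
left-hand side. In particular, $r\in L(r)$. If we close an interpretation
under $\R$, then $r$ relates exactly those pairs that were connected by a
path with label in $L(r)$. The role $r$ is \emph{regular} if $L(r)$ is a
regular language, and $\R$ is \emph{regular} if all its roles are.

\begin{definition}
A role $r$ \emph{depends on} $s$ if $s$ occurs in a word of $L(r)$. A
\emph{component} is a maximal set of mutually dependent roles. A component
$S$ is \emph{linear} if each axiom $w\sqsubseteq r$ with $r\in S$ has at most
one occurrence of a role from $S$ in $w$. A role box is \emph{linear} if all
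its components are linear. It is \emph{essentially linear} if each component
is linear or consists of regular roles.
\end{definition}

\subsection{Knowledge Bases and Queries}

$\mathcal{ALCOI}$-concepts are built from concept names and nominals $\{o\}$
with the Boolean operators, $\exists r.C$, and $\forall r.C$, where $r$ is a
role name or its inverse. A TBox is a finite set of concept inclusions, and
an ABox is a finite set of assertions $C(a)$ and $r(a,b)$. The semantics is
the usual one, with finite and infinite models.

\begin{definition}
A $\SHOI[\R]$ \emph{knowledge base} consists of an $\mathcal{ALCOI}$ TBox
and ABox and the role axioms $\R\cup\Hc$. Here $\Hc$ is a finite set of
transitivity axioms and of inclusions between possibly inverse roles. No
role from $\Sigma$ and no inverse of such a role may occur on a left-hand
side in $\Hc$.

A $\SHIc[\R]$ \emph{knowledge base} is defined in the same way, except that
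it has no nominals and that $\Hc$ may also contain chains
$s_1\circ\dots\circ s_n\sqsubseteq r$ with $r\in\Sigma$. The restriction on
left-hand sides makes these chains non-recursive.
\end{definition}

A conjunctive query is an existentially quantified conjunction of atoms
$A(x)$ and $r(x,y)$, where $r$ may be any role. A UCQ is a finite
disjunction of conjunctive queries. \emph{UCQ entailment} is the problem of
deciding, given a knowledge base $\K$ and a UCQ $q$, whether every model of
$\K$ satisfies $q$, written $\K\models q$. The role box $\R$ is fixed and is
not part of the input. All constants below may depend on it.

\section{Related Work}\label{s:rw}

Regularity as a sufficient condition for decidability goes back to work on
grammar logics (Demri, 2001; Demri \& de Nivelle, 2005) and to Horrocks and
Sattler (2004). The DL $\mathcal{SROIQ}$ ensures it by ordering the roles
(Horrocks, Kutz, \& Sattler, 2006). Kazakov (2010) gives a more liberal
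condition, which still implies regularity. For queries, Calvanese, Eiter,
and Ortiz (2009) go beyond transitive roles by admitting regular expressions
over roles. We use their result that entailment of unions of conjunctive
two-way regular path queries is in \TwoExp{} for $\mathcal{ZOI}$, which
contains $\mathcal{ALCOI}$ with regular role expressions. The matching lower
bound holds already for conjunctive queries in $\mathcal{ALCI}$ (Lutz,
2007).

Undecidability is known for suitably chosen axioms (Baldoni, Giordano, \&
Martelli, 1998; Horrocks \& Sattler, 2004; Kr\"otzsch, Rudolph, \& Hitzler,
2007). The closest result is by Bednarczyk (2024): entailment over
$\mathcal{ALC}$ TBoxes is undecidable for conjunctive queries with regular
path atoms and atoms for the language $\{r^ns^n\mid n\ge0\}$. G\"oller
(2008) proves that PDL with the program $\{r^ns(r^-)^n\mid n\ge0\}$ is
undecidable, whereas PDL with visibly pushdown programs is decidable
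(L\"oding, Lutz, \& Serre, 2007). These undecidability proofs use the
particular shape of the language.

Results about \emph{all} non-regular languages are known for formalisms with
complementation, such as Boolean closed full trios (Zetzsche, Kuske, \&
Lohrey, 2017). We have no complementation. A query lets us forbid that a
path has its label in $L(r)$, but we have no direct means to demand this,
since models may contain additional $r$-edges.

We borrow several tools. Lemma~\ref{l:ladder} uses the observation tables of
Angluin (1987), with counterexamples treated as by Rivest and Schapire
(1993). It compares a regular language with a set of sentential forms, a
topic studied by Bucher and Hagauer (1983). Lemma~\ref{l:fool} concerns
fooling sets (Birget, 1992) and uses nested repetitions in the style of
Zimin (1982). Its cost measure is related to the finite power property in
trace monoids (Kirsten \& Richomme, 2001). Checking large counters with
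smaller ones is due to Stockmeyer (1974), and doing so at all scales with one
finite set of rules resembles the tile sets of Durand, Romashchenko, and
Shen (2012).

\section{The Reduction by Example}\label{s:ex}

Let $\R=\{a\circ r\circ b\sqsubseteq r\}$, so that
$L(r)=\{a^nrb^n\mid n\ge0\}$. Suppose that a path with label $a^nr$ leads
from $x$ to the nominal $o$, and a path with label $b^m$ leads from $o$ to
$y$. These paths imply $r(x,y)$ iff $n=m$. Hence a query can compare numbers
that are stored in different places, and it is not hard to simulate a
two-counter machine.

For an arbitrary $\R$, we do not know such simple words. A non-regular
context-free language need not even have a non-regular intersection with any
set $w_1^*\cdots w_n^*$. The words that are not prefixes of the Thue--Morse
sequence form an example (Berstel, 1986). The words that represent $n$ will
therefore be \emph{computed} inside the model. This computation uses
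counters below $n$, which are represented in the same way.

A TBox cannot require that a path ends, or that such a nesting is
well-founded. We thus represent a number by counting up to it, through
\emph{stages} $0,1,2,\dots$. Each stage $t$ writes a word, its
\emph{signal}, which is $a^tr$ in the example. To go on counting, the stage
must also write an \emph{excuse}, a word that completes its own signal to a
member of $L(r)$, here $b^t$. When a number $n$ is copied, the query forbids
that an excuse of the copy completes the last signal of the original. The
copy then cannot go past stage $n$. This argument uses only the stages up to
$n$, which makes an induction possible.

In general, we need signals and excuses that can be computed quickly enough.
We also need that stage $t$ has an acceptable excuse for every $n>t$, however
large. The next section provides both.

\section{Words from a Non-Regular Role Box}\label{s:words}

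From now on, $\R$ is non-regular unless stated otherwise.

\subsection{Ladders and Fooling Sequences}

\begin{definition}
A \emph{left half} is a word $u\in\Sigma^+$. A \emph{right half} is a pair
$(v,r)\in\Sigma^+\times\Sigma$. These two halves \emph{fit} each other if
$uv\in L(r)$. Two halves of the same side never fit. A \emph{ladder} of
length $m$ consists of halves $h_1,\dots,h_m$ and a finite set $O$ of halves
such that
\begin{enumerate}
\item each $h_i$ fits some member of $O$, and
\item for all $i<j$, some member of $O$ fits $h_i$ but not $h_j$.
\end{enumerate}
\end{definition}

Ladders of every length exist by the Myhill--Nerode theorem. The point of
the next lemma is its polynomial bound. The proof uses that every
intermediate word of a derivation is itself a word over $\Sigma$.

\begin{lemma}\label{l:ladder}
There is a constant $k\ge1$ such that a ladder of length $m\ge2$ can be
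computed in time $m^k$.
\end{lemma}

The lemma says nothing on how halves from different ladders interact. To
keep infinitely many ladders apart, we use a second kind of object.

\begin{definition}
A \emph{fooling sequence} for a role $r$ is an infinite sequence of pairs
$(u_j,v_j)$ of non-empty words such that $u_jv_j\in L(r)$ for all $j$ and,
for $i\ne j$, at least one of $u_iv_j$ and $u_jv_i$ is not in $L(r)$. It is
\emph{controlled} if $|u_jv_j|$ is bounded by a primitive recursive function
of $j$. The sequence need not be computable.
\end{definition}

\begin{lemma}\label{l:fool}
If $\R$ is non-regular and essentially linear, then some role has a
controlled fooling sequence.
\end{lemma}

This is the only place where linearity is used. A linear derivation extends
a word alternately to the left and to the right. We find an infinite
derivation that alternates often, and in which no alternation can be saved.
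If two of its nested repetitions could be combined in both ways, we could
save alternations after all.

\subsection{Signals, Excuses, and Keys}

Let $m(t)=\max(2,\lfloor t^{1/k}\rfloor)$. The \emph{ladder of $t$} is the
ladder of length $m(t)$ from Lemma~\ref{l:ladder}. Its total size is at most
$t+2^k$.

We group the natural numbers into nested blocks. The \emph{$0$-block}
starting at $t$ is $\{t\}$. The \emph{$(i+1)$-block} starting at $t$ consists
of $m(t)$ consecutive $i$-blocks, the first of which starts at $t$. Let
$f_i(t)$ be the first number after the $i$-block starting at $t$. Thus
$f_0(t)=t+1$ and $f_{i+1}(t)=f_i^{m(t)}(t)$. For comparison, the usual
fast-growing functions are $F_0(t)=t+1$ and $F_{n+1}(t)=F_n^{t+1}(t)$.

\begin{definition}
Fix $d\ge1$, and let $s\le t<f_d(s)$. Subdivide the $d$-block starting at
$s$. For $1\le i\le d$, suppose that the $i$-block containing $t$ starts at
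$b_i$, and that $t$ is in the $p_i$-th of its $(i-1)$-blocks. The
\emph{signal} $\sig_i(s,t)$ is the half $h_{p_i}$ of the ladder of $b_i$. An
\emph{excuse} for $(s,t)$ is a pair $(i,g)$ such that $g$ belongs to the set
$O$ of that ladder and fits $\sig_i(s,t)$.
\end{definition}

Fix a role $r_0$ and non-empty words $u_0,v_0$ with $u_0v_0\in L(r_0)$. If
there is a controlled fooling sequence, we fix one and take its role and its
first pair. List all pairs of non-empty words by increasing total length,
and lexicographically within each length. Let $s>0$, let $2^e$ be the
largest power of two dividing $s$, and let $(u,v)$ be the $e$-th pair. We
set $\key(s)=(u,v)$ if $uv\in L(r_0)$. In all other cases, including $s=0$,
we set $\key(s)=(u_0,v_0)$. The halves of a key $(u,v)$ are $u$ and
$(v,r_0)$. They always fit.

\begin{lemma}\label{l:code}
\begin{enumerate}
\item For $s\le t<f_d(s)$, there is an excuse for $(s,t)$. If
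  $t<t'<f_d(s)$, there is an excuse $(i,g)$ for $(s,t)$ such that $g$ does
  not fit $\sig_i(s,t')$.
\item For all $n$, we have $f_{(2k+1)n}\ge F_n$ and
  $f_{(2k+2)n}(0)\ge F_n(n)$.
\item If the controlled fooling sequence $(u_j,v_j)_{j\ge0}$ exists, then
  there are $d$ and $0=s_0<s_1<\cdots$ with $\key(s_j)=(u_j,v_j)$ and
  $s_{j+1}\le f_d(s_j)$ for all $j$.
\end{enumerate}
\end{lemma}

Signals will distinguish the numbers within an interval $[s_j,s_{j+1})$, and
keys will distinguish the intervals. As the $s_j$ need not be computable,
the model has to guess them.

\section{The Reduction}\label{s:red}

\subsection{Programs}

A \emph{program} has finitely many states, some of them initial, and $c$
registers that hold natural numbers. A \emph{rule} names a state and a set
$Z$ of registers. It applies to the configurations in that state in which
exactly the registers in $Z$ are zero. It lists zero or more
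\emph{successors}. For each successor, it gives a state and, for each
register $j$, an assignment $X_j:=X_i+\delta$ with $\delta\in\{-1,0,1\}$.
Here $X_i$ is the old content of some register $i$, and $\delta=-1$ requires
$i\notin Z$.

A \emph{run} is a finite or infinite tree of configurations. Its root has an
initial state and all registers zero, and the children of each node are the
successors given by some applicable rule. A deterministic two-counter
machine $M$ is a program in which each rule has one successor and the
halting state has no rule. Thus $M$ has a run iff it does not halt.

We now describe the program that writes a number. Its states are divided
into \emph{stage, access, port, writing, end}, and \emph{checking} states.
Its rules enforce the following shape, whatever the register contents.
\begin{itemize}
\item The stages form a path that starts at the root, and we number them
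  $0,1,\dots$. The state of a stage records whether it is \emph{marked}, and
  its \emph{rank}. A stage of rank $0$ is the last one. A stage of rank $1$
  is followed by one of rank $0$. A stage of rank $2$ is followed by one of
  rank $1$ or $2$.
\item The \emph{cone} of a stage is its subtree without the subtree of the
  next stage. The \emph{ports of} a stage are reached from it along paths of
  access nodes. The state of a port records its name, a side, a role in case
  of the right side, and the index $i$ in case of a signal or excuse.
\item From each port starts a single path of writing nodes, which is
  infinite or ends in a leaf with an end state. Each node of this path after
  the port records a letter. If the path is finite, the port \emph{writes} a
  half. Its word consists of these letters, read away from the port for a
  left half and towards the port for a right half.
\end{itemize}
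For stage $t$, let $s=0$ if no earlier stage is marked. Otherwise, let $s-1$
be the last marked stage before $t$. We call $s$ the \emph{base} of the
stage.

\begin{lemma}\label{l:prog}
For each $d\ge1$, there is a program $N_d$ of this shape, computable from
$d$ in primitive recursive time, with the following properties.
\begin{enumerate}
\item In each configuration that can be reached in the cone of stage $t$,
  all registers are at most $\max(t-1,0)$.
\item Suppose that the path to stage $t$ and the cone of this stage obey the
  rules, and let $s$ be its base. Then $t<f_d(s)$, and the stage has $d+5$
  ports. They write the two halves of $\key(s)$, the signals
  $\sig_1(s,t),\dots,\sig_d(s,t)$, and three excuses for $(s,t)$, which are
  named $0$, $1$, and $*$.
\item Every choice of a finite positive number of stages, of marks with
  $t<f_d(s)$ at each stage, and of excuses is realized by a run.
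\end{enumerate}
\end{lemma}

\subsection{Nested Trees}

Fix $M$ and $d$. We may assume that $M$ and $N_d$ have disjoint states and
the same number $c$ of registers. We now remove all register contents from a
run and replace each of them with a tree that should be a run of $N_d$.

\begin{definition}
In a \emph{nested tree}, each node is labeled with a state, a set $Z$ of
registers, and a description of the edge from its parent. The root has the
initial state of $M$, and its set $Z$ contains all registers. End nodes are
leaves. Every other node has two kinds of children.
\begin{enumerate}
\item It has the successors of some rule for its state and its set $Z$. Their
  labels record the assignments. If a successor has the set $Z'$ and the
  assignment $X_j:=X_i+\delta$, then $\delta=1$ implies $j\notin Z'$, and
  $\delta=0$ implies that $j\in Z'$ iff $i\in Z$.
\item For each register $i$, it has one further child, its \emph{$i$-th
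  numeral}, whose label records $i$. This child has an initial state of
  $N_d$, and its set contains all registers. It has rank $0$ iff $i\in Z$.
\end{enumerate}
Stages and cones of a numeral $x$ are defined by following successor edges
only. The \emph{value} $\val(x)$ is the number of its stage of rank $0$, or
$\infty$ if there is none. The \emph{contents} of a node are the values of
its numerals.
\end{definition}

There are finitely many labels, and all conditions above relate only a node
and its children. It remains to enforce the assignments.

Let $X_j:=X_i+\delta$ be an assignment of a successor that is not an end
node. Let $x$ be the $i$-th numeral of the parent, and $y$ the $j$-th numeral
of the successor. Let $(\alpha,\beta)$ be $(1,0)$, $(0,0)$, or $(0,1)$ for
$\delta=-1$, $0$, or $1$, respectively. We call $(x,\alpha,y,\beta)$ a
\emph{link}, and $(y,\beta,x,\alpha)$ its \emph{reverse}. The link is
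\emph{correct} if $\val(x)-\alpha=\val(y)-\beta$.

\begin{definition}\label{d:clean}
A stage $\sigma$ \emph{catches} a stage $\tau$ \emph{at} $e\in\{0,1,*\}$ if
\begin{itemize}
\item the left key half written by each of the two stages fits the right key
  half written by the other, and
\item the excuse $(i,g)$ that $\tau$ writes under the name $e$ is such that
  $g$ fits the $i$-th signal written by $\sigma$.
\end{itemize}
A nested tree is \emph{clean} if neither of the following occurs.
\begin{description}
\item[(F1)] For a link or reverse link $(x,\alpha,y,\beta)$, a stage of $x$
  of rank $\alpha$ catches at $\beta$ a stage of $y$ of rank greater than
  $\beta$.
\item[(F2)] A marked stage catches at $*$ an unmarked stage, anywhere in the
  tree.
\end{description}
\end{definition}

Condition (F1) stops a copy from counting too far. Condition (F2) makes all
numerals agree on their guesses.

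\begin{lemma}\label{l:sound}
If there is a clean nested tree, then $M$ does not halt.
\end{lemma}

\begin{lemma}\label{l:complete}
Suppose that $M$ does not halt. There is a clean nested tree if
\begin{enumerate}
\item the counters of $M$ stay below $f_d(0)$, or
\item a controlled fooling sequence exists and $d$ is as in
  Lemma~\ref{l:code}(3).
\end{enumerate}
\end{lemma}

\subsection{From Nested Trees to Query Entailment}

A TBox can generate the nested trees. If all writing paths end in the
nominal, then fitting is expressed by a single role atom, and (F1) and (F2)
become a UCQ.

\begin{lemma}\label{l:dl}
From $M$ and $d$, we can compute in primitive recursive time a $\SHOI[\R]$
knowledge base $\K$ and a UCQ $q$ such that $\K\not\models q$ iff there is a
clean nested tree. The same holds for $\SHIc[\R]$.
\end{lemma}

We obtain our main result. Its first part follows from earlier work and is
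included for comparison.

\begin{theorem}\label{t:main}
Let $\R$ be any role box, and consider UCQ entailment in $\SHOI[\R]$ or in
$\SHIc[\R]$.
\begin{enumerate}
\item If $\R$ is regular, the problem is \TwoExp-complete.
\item If $\R$ is not regular, the problem is not primitive recursive.
\item If some role of $\R$ has a controlled fooling sequence, the problem is
  undecidable.
\end{enumerate}
\end{theorem}

Together with Lemma~\ref{l:fool}, this gives the exact boundary in the
linear case.

\begin{corollary}
Let $\R$ be an essentially linear role box. UCQ entailment in $\SHOI[\R]$ is
decidable iff $\R$ is regular. The same holds for $\SHIc[\R]$.
\end{corollary}

Part 3 of the theorem also applies to role boxes that are not essentially
linear. For $\{a\circ r\circ b\sqsubseteq r,\ r\circ r\sqsubseteq r\}$, for
example, the pairs $(a^{j+1}r,b^{j+1})$ form a controlled fooling sequence.

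\section{Conclusions}

For UCQ entailment in $\SHOI[\R]$ and $\SHIc[\R]$, the regularity condition
on inverse-free role chains cannot be usefully relaxed. Every non-regular
role box destroys all primitive recursive bounds, and every essentially
linear one that is non-regular destroys decidability.

We have not proved undecidability for all non-regular role boxes. It would
suffice to show that each of them has a controlled fooling sequence. Our
proof of Lemma~\ref{l:fool} does not extend as it stands, since it uses that
the words fitting a fixed half form a regular language. We have also not
treated inverse roles inside $\R$, or single conjunctive queries in place of
unions.

\appendix
\section{Complete Proofs}

\begin{proof}[Proof of Lemma~\ref{l:ladder}]
Let $\Lambda(w)=\{r\mid w\in L(r)\}$. This set is computable in polynomial
time because the languages $L(r)$ are context-free. We maintain finite sets
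of words $U$ and $V$, both initially $\{\varepsilon\}$. The \emph{row} of a
word $u$ is $(\Lambda(uv))_{v\in V}$, and the \emph{column} of a word $v$ is
$(\Lambda(uv))_{u\in U}$. Our invariant is that the words in $U$ have
distinct rows and the words in $V$ have distinct columns. We show how to
increase $n=|U|+|V|$ in time polynomial in $n$.

\emph{The hypothesis.} If some $ua$ with $u\in U$ and $a\in\Sigma$ has a new
row, we add it to $U$. If some $av$ with $v\in V$ has a new column, we add it
to $V$. Suppose that neither is possible. Set
$[\varepsilon]=\langle\varepsilon\rangle=\varepsilon$. Let $[xa]\in U$ be the
word with the same row as $[x]a$, and let $\langle ay\rangle\in V$ be the
word with the same column as $a\langle y\rangle$. Then
\[
\Lambda([xa]\langle y\rangle)=\Lambda([x]a\langle y\rangle)
=\Lambda([x]\langle ay\rangle).
\]
Hence $K(w):=\Lambda([x]\langle y\rangle)$ does not depend on the
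factorization $w=xy$. A finite automaton computes $K(w)=\Lambda([w])$. Since
$\R$ is not regular, $K\ne\Lambda$.

\emph{Finding a counterexample.} Let $b$ be the maximal length of a
left-hand side in $\R$. A \emph{reduct} of $w$ is obtained by replacing a
factor $z$ with $2\le|z|\le b$ by a role in $\Lambda(z)$. For $|w|\ge2$, the
set $\Lambda(w)$ is the union of the sets $\Lambda(w')$ over all reducts
$w'$. To see this, consider a lowest branching node of a derivation tree.
Let $\Phi(w)$ be the union of the sets $K(w')$ over all reducts if $|w|\ge2$,
and let $\Phi(w)=\Lambda(w)$ otherwise. If $K=\Phi$, then $K=\Lambda$ by
induction on length. So there is a word $w$ with $K(w)\ne\Phi(w)$.

We can find such a word in polynomial time. Words of length at most one are
tested directly. For longer words, label each cut $w=xy$ with
$([x],\langle y\rangle)$. Correctness of such a labeling is a condition on
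neighboring cuts and on the two ends. Any label determines $K(w)$. For a
reduct $w'=xsy$ of $w=xzy$, the value $K(w')$ is determined by $s$ and the
labels at the ends of $z$. An automaton that remembers the last $b$ letters
with their labels, and the union of the sets $K(w')$ seen so far, thus
recognizes the correctly labeled words with $K(w)\ne\Phi(w)$. It has size
polynomial in $n$, and we compute a shortest accepted word. Then $K$ and
$\Lambda$ differ on this word or on one of its reducts.

\emph{Using a counterexample.} Let $K(w)\ne\Lambda(w)$. As the cut $w=xy$
moves from left to right, $\Lambda([x]y)$ changes from $\Lambda(w)$ to
$K(w)$. Hence $w=xay$ with $\Lambda([x]ay)\ne\Lambda([xa]y)$ for some
$x,a,y$. We add $[x]a$ to $U$ and $y$ to $V$. The words $[x]a$ and $[xa]$
agree on all old members of $V$ and differ on $y$. So both the row of $[x]a$
and the column of $y$ are new. Each word ever added extends an earlier one by
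a letter or is a suffix of a counterexample. All lengths thus stay polynomial
in $n$.

\emph{The ladder.} Consider the left halves $U\setminus\{\varepsilon\}$ and
the right halves $(V\setminus\{\varepsilon\})\times\Sigma$, and let $O$ be
the set of all of them. For $h\in O$, let $O(h)$ be the set of members of $O$
that fit $h$. Let $N$ be the number of distinct sets $O(h)$. The row of
$u\ne\varepsilon$ is determined by $\Lambda(u)$ and $O(u)$. The column of
$v\ne\varepsilon$ is determined by $\Lambda(v)$ and the sets $O(v,r)$.
Therefore $n\le2+2^{|\Sigma|}(N+N^{|\Sigma|})$, and $N>m$ after polynomially
many rounds. Choose $h_1,\dots,h_m$ such that the sets $O(h_i)$ are distinct,
non-empty, and of non-increasing cardinality. Then
$O(h_i)\not\subseteq O(h_j)$ for $i<j$, as required.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{l:fool}]
Choose a component $S$ that contains a non-regular role and is minimal with
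this property under dependence. Then $S$ is linear. Let $\Gamma$ be the set
of roles outside $S$ on which $S$ depends. All of them are regular. For
$w\in\Gamma^*$, let $L(w)$ be the concatenation of the languages of its
letters.

We build a finite automaton with two input tapes whose states include $S$.
For each axiom $wXw'\sqsubseteq Y$ with $X,Y\in S$, it has a gadget with
fresh inner states that leads from $X$ to $Y$. The gadget first reads the
reversal of a word of $L(w)$ on tape 1, and then a word of $L(w')$ on tape 2.
Each transition reads at most one letter. For $x,y\in\Gamma^*$, there is a
path from $X$ to $Y$ reading $(x,y)$ iff $x^{\mathrm{rev}}Xy\in L(Y)$.

Next, we replace the automaton with two copies of it. Copy $i$ keeps the
transitions that read from tape $i$ or read nothing, and these have cost $0$.
We add transitions of cost $1$, reading nothing, in both directions between
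the two copies of each state. Let $\cost(p,x,y,q)$ be the least cost of a
path from $p$ to $q$ reading $(x,y)$, or $\infty$ if there is none. A path
that attains this cost is \emph{optimal}. Subpaths of optimal paths are
optimal. We note three facts.
\begin{description}
\item[(C1)] For all $p,q,D$, the pairs $(x,y)$ with $\cost(p,x,y,q)\le D$
  form a finite union of products of regular languages. To see this, fix the
  sequence of transitions of cost $1$. Such unions are closed under Boolean
  operations, so the same holds for cost exactly $D$.
\item[(C2)] If $\cost(p,x,y,q)$ is finite, it is at most
  $2\min(|x|,|y|)+2$. We can stay in the copy for the longer word and leave
  it only to read a letter of the shorter one.
\item[(C3)] The finite costs are unbounded. Otherwise, by (C1), the pairs
  read between any two states form a finite union of products of regular
  languages. For $Y\in S$, the language $L(Y)$ consists of the words
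  $x^{\mathrm{rev}}zy$ such that $(x,y)$ is read from some $X\in S$ to $Y$,
  and either $z=X$ or $z\in L(w)$ for an axiom $w\sqsubseteq X$ with
  $w\in\Gamma^+$. All roles in $S$ would thus be regular.
\end{description}

An infinite word is \emph{uniformly recurrent} if each of its factors occurs
in all its sufficiently long factors. We use the standard fact that every
infinite factor-closed language contains all factors of some uniformly
recurrent word.

\medskip\noindent
\textbf{Claim 1.} There are uniformly recurrent words $\xi$ and $\eta$ such
that the finite costs are unbounded on pairs of a factor of $\xi$ and a
factor of $\eta$.

\smallskip
Call a pair $(U,V)$ of factor-closed regular languages \emph{deep} if the
finite costs are unbounded on $U\times V$. Let $(U,V)$ be deep and let $K$ be
regular. We find a deep pair $(U',V)$ with $U'\subseteq U$ such that either
$U'\cap K=\emptyset$, or all sufficiently long words of $U'$ have a factor in
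$K$.

Let $U_K$ be the set of words in $U$ without a factor in $K$. If $(U_K,V)$ is
deep, we take $U'=U_K$. Otherwise, call $z,z'\in U_K$ equivalent if they are
syntactically congruent for $U$ and $\cost(p,z,y,q)=\cost(p,z',y,q)$ for all
$p,q$ and all $y\in V$. These costs are bounded or infinite, so there are
finitely many classes by (C1). Replacing a factor $z$ of a word in $U$ with
an equivalent $z'$ gives a word in $U$. It has the same costs with all
$y\in V$, since a path can be cut at both ends of the factor. Let $\ell$ be
larger than the length of a shortest member of each class. Let $U'$ consist
of the words in $U$ that have no factor of length $\ell$ in $U_K$. Repeated
replacement shortens each word of $U$ to a word of $U'$ with the same costs.
So $U'$ is as required.

We start from $(\Gamma^*,\Gamma^*)$, which is deep by (C3), and treat all
regular languages in turn, on both tapes. This gives a decreasing sequence of
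deep pairs $(U_n,V_n)$. By (C2), each $U_n$ has words of every length, and
hence so has $\bigcap_nU_n$. Let $\xi$ be uniformly recurrent with all
factors in this intersection, and choose $\eta$ in the same way. If a regular
language meets every $U_n$, then $\xi$ has a factor in it, and likewise for
$\eta$. Now fix $D$. By taking subpaths, we see that each $U_n\times V_n$
contains a pair of cost exactly $D$ between some states. By (C1), one product
$K\times K'$ of regular languages that consists of such pairs meets every
$U_n\times V_n$. Then $\xi$ has a factor in $K$ and $\eta$ has a factor in
$K'$. This proves Claim 1.

\medskip
A \emph{piece} of a path is a maximal subpath of cost $0$. It is an
\emph{$i$-piece} if it lies in copy $i$.

\medskip\noindent
\textbf{Claim 2.} There are optimal paths of unbounded cost in which the
number of letters read by a piece is bounded by a constant.

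\smallskip
Take a family of optimal paths of unbounded cost that read factors of $\xi$
and $\eta$. We bound the $1$-pieces, only by changing $1$-pieces and taking
subpaths. The same argument for tape 2 then proves the claim.

Let $\mu(x)$ be the set of pairs of states in copy 1 that are connected by a
path of cost $0$ reading $x$. This is a morphism onto a finite monoid. Choose
$\ell\ge1$ such that each factor of $\xi$ of length $\ell$ contains factors
with all the values that $\mu$ takes on factors of $\xi$. Annotate each
letter of $\xi$ with the $\mu$-values of the prefixes of $\xi$ that end just
before it and just after it.

Let $z$ be a factor with $|z|\ge\ell$. We show that $\mu(z)$ is determined by
the first $\ell$ annotated letters and the last annotated letter of $z$. Let
$a$ be the value of the prefix before $z$, and $m$ the value of the first
$\ell$ letters of $z$. Since $am$ is the value of a factor, $m=b\,am\,b'$ for
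some $b,b'$ that depend only on $a$ and $m$. Iterating gives
$m=(ba)^nm(b')^n$. If we choose $n$ such that $(ba)^n$ is idempotent, we get
$m=(ba)^nm$. Hence $\mu(z)=(ba)^{n-1}b\cdot a\mu(z)$, and $a\mu(z)$ is part
of the last annotation.

Let $\xi'$ be a uniformly recurrent word whose factors all occur in the
annotated $\xi$. As $\xi$ is uniformly recurrent, each of its factors occurs
in $\xi'$ with some annotation. We regard the word read on tape 1 by each of
our paths as a factor of $\xi'$.

Call a $1$-piece \emph{long} if it reads at least $2\ell$ letters. If the
subpaths without long pieces have unbounded cost, we take these. Otherwise,
the words on tape 1 have the form $c_0z_1c_1\cdots z_nc_n$, where the $z_i$
are read by the long pieces, the lengths $|c_i|$ are bounded, and $n$ is
unbounded. For $1\le i<n$, let $c_i^+$ be $c_i$ together with $\ell$
annotated letters on each side. These occurrences are disjoint. For
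$i=2,\dots,n-1$ in turn, we move $c_i^+$ to its leftmost occurrence after the
end of the current occurrence of $c_{i-1}^+$. No occurrence moves to the
right. By uniform recurrence, the new gaps are bounded.

This gives a factorization $c_0z_1c_1z_2'\cdots z_n'c_n$ of the same word.
Each $z_i'$ has the same first and last $\ell$ annotated letters as $z_i$, so
$\mu(z_i')=\mu(z_i)$. We can thus replace the piece reading $z_i$ with one
reading $z_i'$. The new path reads the same pair at the same cost, and is
optimal. Its part between $z_1$ and $z_n'$ has bounded $1$-pieces and cost at
least $n-2$. This proves Claim 2.

\medskip
We delete all cycles that read nothing from these paths. By K\"onig's lemma,
there are an infinite path $\rho$ and a constant $B$ such that each finite
subpath $w$ of $\rho$ is optimal and has cost at least $|w|/B-1$. Here we
view paths as words of transitions. We write $w^{(i)}$ for the word that $w$
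reads on tape $i$.

Each piece of $\rho$ except possibly the first reads a letter, since
otherwise two transitions of cost $1$ could be saved. Between a letter on
tape 2 and a later letter on tape 1, a copy of a state from $S$ is visited.
Call a subpath \emph{proper} if it starts and ends in such states and reads a
letter on tape 2. Then there is a constant $N(0)$ such that each subpath of
length $N(0)$ contains a proper one.

Let $\pi$ be a path from $p$ to $q$. The conditions
\begin{equation}\label{e:cross}
\cost(p,w^{(1)},\pi^{(2)},q)<\infty
\qquad\text{and}\qquad
\cost(p,\pi^{(1)},w^{(2)},q)<\infty
\end{equation}
on a word $w$ of transitions are recognized by nondeterministic automata with
$O(|\pi|)$ states. So they depend only on $\nu_\pi(w)$, for a morphism
$\nu_\pi$ into a monoid of size $2^{O(|\pi|^2)}$.

A \emph{tower} is a sequence $\pi_0,\pi_1,\dots$ of subpaths of $\rho$ such
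that $\pi_0$ is proper and each $\pi_{j+1}$ has the form
\[
\pi_j\,z_1\,\pi_j\,z_2\,\pi_j\,z_3\,\pi_j ,
\]
where $|z_1|\ge3B|\pi_j|$ and $\nu_{\pi_j}$ maps the three words $\pi_jz_i$
to the same idempotent.

\medskip\noindent
\textbf{Claim 3.} There are a primitive recursive function $N$ and an
infinite tower with $|\pi_j|\le N(j)$ for all $j$.

\smallskip
We define $N$ so that each subpath of length $N(n)$ contains the last member
of a tower $\pi_0,\dots,\pi_n$ that respects these bounds. For the step from
$n$ to $n+1$, take many subpaths of length $N(n)$, at distance at least
$3BN(n)$ from each other. By the pigeonhole principle, many of them yield the
same tower. Color each pair of the resulting occurrences of $\pi_n$ with the
$\nu_{\pi_n}$-value of the word between their starting points. By Ramsey's
theorem, there are four occurrences all of whose pairs have the same color.
This color is idempotent, and the four occurrences span $\pi_{n+1}$. The
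required length $N(n+1)$ is elementary in $n$ and $N(n)$. K\"onig's lemma now
proves Claim 3.

\medskip
All members of this tower start in the same state $p$ and end in the same
state $q$. Let $\pi=\pi_j$ and $n\ge j+2$. We show that $w=\pi_n$ does not
satisfy both conditions in \eqref{e:cross}. Assume that it does.

Write $\Pi=\pi_{j+1}=E_1E_2E_3\pi$ with $E_i=\pi z_i$. Then $\pi_n=\Pi y\Pi$
for some $y$ with $|y|\ge3B|\Pi|$. The $E_i$ have the same idempotent value
under $\nu_\pi$. Hence the words
\[
w_1=E_2E_3\pi\,y\,E_1\pi
\qquad\text{and}\qquad
w_2=E_3\pi\,y\,E_1E_2\pi
\]
have the same value as $\pi_n$, and they also satisfy \eqref{e:cross}.
Consider the subpath
\[
\tau=E_2E_3\pi\,y\,E_1E_2\pi=w_1z_2\pi=\pi z_2w_2
\]
of $\pi_n$. We can read $(\tau^{(1)},\tau^{(2)})$ in another way. First, go
from $p$ to $q$ reading $(w_1^{(1)},\pi^{(2)})$. Next, follow $z_2$ back to
$p$. Finally, go to $q$ reading $(\pi^{(1)},w_2^{(2)})$. By (C2), this can be
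done at cost at most $4|\pi|+4+|z_2|\le|\Pi|+4$. But $\tau$ is optimal and
contains $y$, so its cost is at least $3|\Pi|-1$. As $|\Pi|\ge4$, this is a
contradiction.

Let $p$ and $q$ be copies of $X$ and $Y$ from $S$. Then
$u_j=(\pi_{2j}^{(1)})^{\mathrm{rev}}X$ and $v_j=\pi_{2j}^{(2)}$ form a
controlled fooling sequence for $Y$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{l:code}]
(1) An excuse exists by the first condition on ladders. Given $t'$, let $i$
be least such that $t$ and $t'$ lie in the same $i$-block. Their $i$-th
signals come from the same ladder, and that of $t$ has the smaller index. The
second condition on ladders provides $g$.

(2) The functions $m$ and $f_i$ are monotone, and $f_i(t)>t$. Hence an
$(i+j)$-block starting at $t$ consists of at least $m(t)^j$ consecutive
$i$-blocks. We have $m(t)^{2k}\ge\max(t,1)$, and so $m(t)^{2k+1}\ge t+1$.
This gives $f_{i+2k+1}(t)\ge f_i^{t+1}(t)$, and $f_{(2k+1)n}\ge F_n$ follows
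by induction. As $m\ge2$, we also get
$f_{(2k+2)n}(0)\ge F_n^{2^n}(0)\ge F_n(2^n-1)\ge F_n(n)$.

(3) Let $e_j$ be the position of $(u_j,v_j)$ in the list of pairs, and set
$s_{j+1}=(2s_j+1)2^{e_{j+1}}$. Then $\key(s_j)=(u_j,v_j)$ and $s_j\ge j$.
Since the sequence is controlled, $s_{j+1}\le G(s_j)$ for a primitive
recursive function $G$. Some $F_n$ exceeds $G$ on all but finitely many
arguments. Moreover, $f_d(t)$ is monotone in $d$ and at least $t+2^d$. By
(2), we have $f_d\ge G$ for large $d$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{l:prog}]
Given $s\le t$ and $d$, we can test $t<f_d(s)$ and compute the key, the
signals, and the list of excuses in time polynomial in $t+d$. For this, we
count from $s$ to $t$ and maintain the numbers $b_i$ and $p_i$. There is a
constant $C$ such that all words involved have length at most $t+C$, and such
that there are at most $t+C$ excuses for each $i$.

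Stage $t$ holds $\max(t-1,0)$ and $\max(s-1,0)$ in two registers. Its state
holds $\min(t,t_0)$ and $\min(s,t_0)$, where $t_0$ is $d$ plus a sufficiently
large constant. These data can be updated in one step, since an assignment
may copy from another register. Ranks and marks are guessed. For $t<t_0$,
there are finitely many cases, and we build all of the required behavior into
the states without changing any register inside the cone.

Let $t\ge t_0$. We store a number up to $t+C$ as the sum of a register that
is at most $t-1$ and a bounded number in the state. A second register counts
down from $t-1$ and prevents an overflow. Such a number can be incremented in
one step.

The stage starts $d+5$ access paths. Each of them guesses the data to be
recorded at its port and, for an excuse, its position in the list. Each step
of the writing path guesses the next letter and whether it is the last one,
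and it increments a position counter. The same rule has a further successor,
a checking node, which receives a copy of all data. It has to verify that
$t<f_d(s)$ and that the guesses are right.

This check is a polynomial-time property of numbers given in unary.
Polynomial time equals alternating logarithmic space (Chandra, Kozen, \&
Stockmeyer, 1981). As $t\ge d$, the check is thus performed by an alternating
machine that uses space $O(\log t)$ and halts on all computation paths. We
apply the usual simulation of work tapes by counters, cutting the tape into a
constant number of segments of at most $\frac12\log t$ bits. It needs a
constant number of registers, all below $t$. Existential choices become
alternative rules, and universal choices become rules with several
successors. Accepting states have a rule without successors, and rejecting
states have no rule.

The register bound holds regardless of the guesses, which gives (1). A cone
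that obeys the rules has finite access and writing paths and passes all
checks, which gives (2). Right guesses pass all checks, which gives (3).
\end{proof}

\begin{proof}[Proof of Lemma~\ref{l:sound}]
Fix a clean nested tree. The set $Z$ of a node other than an end node is
exactly the set of its registers with content zero. Stage $t$ of a numeral
$x$ has rank $\min(2,\val(x)-t)$. We prove the following by induction on $t$.
\begin{description}
\item[(A$_t$)] In each numeral that has a stage $t$, the path to this stage
  and its cone have finite contents and obey the rules of $N_d$.
\item[(B$_t$)] The stages with number $t$ are either all marked or all
  unmarked.
\end{description}
If (A$_t$) holds and (B$_{t'}$) holds for all $t'<t$, then any two stages
with number $t$ have the same base. By Lemma~\ref{l:prog}(2), they write the
same key and the same signals, and each of their excuses fits the
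corresponding signal. Therefore
\begin{equation}\label{e:catch}
\text{any two stages with number $t$ catch each other at $0$, $1$, and $*$.}
\end{equation}

\medskip\noindent
\textbf{Claim.} If (A$_t$) and (B$_t$) hold for all $t\le n$, then every link
$(x,\alpha,y,\beta)$ with $\val(x)\le n$ is correct.

\smallskip
Let $a=\val(x)-\alpha$ and $b=\val(y)-\beta$, where $b$ may be infinite. The
conditions on the sets $Z$ ensure that $a,b\ge0$. If $a<b$, then stage $a$ of
$x$ has rank $\alpha$, and stage $a$ of $y$ exists and has rank greater than
$\beta$. By \eqref{e:catch}, this is an instance of (F1). If $b<a$, then
$b\le n$, and the two stages with number $b$ form an instance of (F1) for the
reverse link. Hence $a=b$, which proves the claim.

\medskip
For (A$_0$), note that a numeral starts with all contents zero. By
Lemma~\ref{l:prog}(1), all assignments inside the cone of stage $0$ have
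$\delta=0$. The conditions on the sets $Z$ then keep all contents zero, as
the rules prescribe.

For (A$_t$) with $t\ge1$, we move down from the start of the numeral along
the path to stage $t$, and then through its cone. Suppose that the current
node has a configuration that is reachable by the rules. Its contents are at
most $t-1$ by Lemma~\ref{l:prog}(1). By the induction hypothesis and the
claim, all links from it are correct. Its successors thus have the contents
that the rule prescribes.

In both cases, (B$_t$) follows from \eqref{e:catch} and the absence of (F2).
This completes the induction. By the claim, every link that starts at a
numeral of finite value is correct. Following successors from the root, we
therefore obtain a run of $M$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{l:complete}]
In case 1, we use the single interval $[0,f_d(0))$ and mark no stage. In case
2, we use the intervals $[s_j,s_{j+1})$ and mark, in every numeral, the stages
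with numbers $s_{j+1}-1$. In both cases, the base $s$ of stage $t$ is the
start of its interval, and $t<f_d(s)$.

For each $n$ that lies in an interval, Lemma~\ref{l:prog}(3) gives a run
$T_n$ of $N_d$ with the stages $0,\dots,n$, these marks, and excuses of our
choice. Let the \emph{target} of excuse $\beta\in\{0,1\}$ be $n-\beta$. Let
the target of excuse $*$ at stage $t$ be the last number in the interval of
$t$. If the target $t'$ is greater than $t$ and lies in the same interval, we
use Lemma~\ref{l:code}(1) to choose an excuse $(i,g)$ such that $g$ does not
fit $\sig_i(s,t')$. Otherwise, we choose any excuse.

Start with the run of $M$. To each node other than an end node, and for each
register with content $n$, attach a copy of $T_n$. Repeat this for the new
nodes, and so on. In case 1, all contents stay below $f_d(0)$ by
Lemma~\ref{l:prog}(1). The result is a nested tree in which all links are
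correct, and in which keys and signals depend only on the number of a stage.

Stages from different intervals do not catch each other, because their keys
are different members of the fooling sequence. Consider a stage $t'$ that
catches a stage $t$ from the same interval. In an instance of (F1), we have
$t'=\val(x)-\alpha=\val(y)-\beta>t$, so $t'$ is the target of excuse $\beta$.
In an instance of (F2), $t'$ is the last number of the interval and $t<t'$,
so $t'$ is the target of excuse $*$. Both contradict our choice of excuses.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{l:dl}]
For each label $\lambda$, we take a concept name $A_\lambda$ and a fresh role
name $e_\lambda$. The ABox asserts the label of the root for one individual.
For each label $\lambda$ that is not an end label, the TBox contains
\[
A_\lambda\sqsubseteq\bigsqcup_{(\lambda_1,\dots,\lambda_n)}
\bigl(\exists e_{\lambda_1}.A_{\lambda_1}\sqcap\dots\sqcap
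\exists e_{\lambda_n}.A_{\lambda_n}\bigr),
\]
where the disjunction ranges over the permitted tuples of child labels. The
empty disjunction is $\bot$. For each end label $\lambda$, the TBox contains
$A_\lambda\sqsubseteq\{o\}$. The set $\Hc$ declares two fresh roles $\later$
and $\acc$ transitive, and it contains
\begin{itemize}
\item $e_\lambda\sqsubseteq\later$ if $\lambda$ labels a stage that is the
  successor of a stage,
\item $e_\lambda\sqsubseteq\acc$ if $\lambda$ labels an access node or a
  port,
\item $e_\lambda\sqsubseteq a$ if $\lambda$ records the letter $a$ of a left
  half, and
\item $e_\lambda^-\sqsubseteq a$ if $\lambda$ records the letter $a$ of a
  right half.
\end{itemize}

The UCQ $q$ has one disjunct for each way of labeling the nodes mentioned in
(F1) or (F2). Each variable carries an atom $A_\lambda$ for its label. A link
is described by three atoms with roles $e_\lambda$: from a node to a
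successor, and from each of these to a numeral. A stage $\sigma$ of a numeral
$x$ is either $x$ itself or satisfies $\later(x,\sigma)$, and we use separate
disjuncts for the two cases. A port $p$ of $\sigma$ satisfies
$\acc(\sigma,p)$. That the half written by a left port $p$ fits the half
written by a right port $p'$ with role $r$ is expressed by $r(p,p')$.

Let $\mathcal I$ be a model of $\K$ with $\mathcal I\not\models q$. By
repeatedly choosing disjuncts and witnesses, we obtain a nested tree together
with a map into $\mathcal I$. This map preserves labels and edges and sends
all end nodes to $o$. If $p$ writes $u$ and $p'$ writes $(v,r)$, then their
images are connected by a path with label $uv$. If the halves fit, the images
are thus related by $r$. So an instance of (F1) or (F2) would give
$\mathcal I\models q$, and the tree is clean.

Conversely, take a clean nested tree. Interpret $A_\lambda$ as the set of
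nodes with label $\lambda$, and $e_\lambda$ as the set of edges into these
nodes. Merge all end nodes into an element $o$, and close first under $\Hc$
and then under $\R$. This gives a model of $\K$. No variable of $q$ has an
end label, so none can be mapped to $o$. Between the other nodes, the roles
$e_\lambda$, $\later$, and $\acc$ have their intended meaning. Before closing
under $\R$, the $\Sigma$-edges form the writing paths, which are disjoint
apart from $o$. The finite ones lead into $o$ for left halves and out of $o$
for right halves. Hence there is at most one $\Sigma$-path from a left port
$p$ to a right port $p'$. It exists iff both ports write a half, and its
label is then the concatenation of their words. For the role $r$ of $p'$, the
atom $r(p,p')$ thus holds iff the halves fit. As the tree is clean, the model
does not satisfy $q$.

For $\SHIc[\R]$, we drop the axioms $A_\lambda\sqsubseteq\{o\}$. We add a
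fresh transitive role $\univ$ with $e_\lambda\sqsubseteq\univ$ and
$e_\lambda^-\sqsubseteq\univ$ for all $\lambda$. For each end label $\lambda$
of a left half, we replace $e_\lambda\sqsubseteq a$ with the axioms
\[
e_\lambda\circ\univ\circ e_{\lambda'}\sqsubseteq a,
\]
where $\lambda'$ ranges over the end labels of right halves. The role $\univ$
relates any two nodes of a nested tree. So the last letter of each left half
now leads to the end node of each right half. The $\Sigma$-paths from left
ports to right ports have the same labels as before, and both directions of
the proof go through without merging nodes.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:main}]
(1) For each role, the chains that imply it under $\Hc$ alone are described
by a regular expression of polynomial size. Substitute these expressions for
the letters in a fixed regular expression for $L(r)$. Since no role from
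$\Sigma$ occurs on a left-hand side in $\Hc$, this describes the chains that
imply $r$ under $\R\cup\Hc$. Expressions for inverse roles are obtained by
reversing and inverting. Now replace each role in the concepts and in the
query with its expression, and drop the role axioms. A countermodel for the
original instance is also one for the new instance. A countermodel for the
new instance becomes one for the original instance when it is closed under
$\R\cup\Hc$. The upper bound thus follows from the result of Calvanese et
al.\ (2009) stated in Section~\ref{s:rw}. The lower bound is that of Lutz
(2007), with roles outside $\Sigma$.

(2) It is standard that no algorithm running in primitive recursive time
separates the two-counter machines $M$ that halt from those that run forever
with counters below $F_n(n)$, where $n$ is the size of $M$ (see Schmitz,
2016). Given $M$, let $d=(2k+2)n$, and compute $\K$ and $q$ by
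Lemma~\ref{l:dl}. If $M$ halts, then $\K\models q$ by Lemma~\ref{l:sound}. If
$M$ runs forever with counters below $F_n(n)$, then $\K\not\models q$ by
Lemmas~\ref{l:code}(2) and~\ref{l:complete}(1).

(3) Fix $d$ as in Lemma~\ref{l:code}(3). By Lemmas~\ref{l:sound},
\ref{l:complete}(2), and~\ref{l:dl}, we have $\K\models q$ iff $M$ halts.
\end{proof}

\section*{References}
\begingroup\small
\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Angluin, D. (1987). Learning regular sets from queries and counterexamples.
\emph{Information and Computation}, 75(2).

Baldoni, M., Giordano, L., \& Martelli, A. (1998). A tableau calculus for
multimodal logics and some (un)decidability results. In \emph{Proc.\ TABLEAUX
1998}.

Bednarczyk, B. (2024). Exploring non-regular extensions of propositional
dynamic logic with description-logics features. \emph{Logical Methods in
Computer Science}, 20(2). arXiv:2307.09913.

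Berstel, J. (1986). Every iterated morphism yields a co-CFL.
\emph{Information Processing Letters}, 22(1).

Birget, J.-C. (1992). Intersection and union of regular languages and state
complexity. \emph{Information Processing Letters}, 43(4).

Bucher, W., \& Hagauer, J. (1983). It is decidable whether a regular language
is pure context-free. \emph{Theoretical Computer Science}, 26.

Calvanese, D., Eiter, T., \& Ortiz, M. (2009). Regular path queries in
expressive description logics with nominals. In \emph{Proc.\ IJCAI 2009}.

Chandra, A. K., Kozen, D. C., \& Stockmeyer, L. J. (1981). Alternation.
\emph{Journal of the ACM}, 28(1).

Demri, S. (2001). The complexity of regularity in grammar logics and related
modal logics. \emph{Journal of Logic and Computation}, 11(6).

Demri, S., \& de Nivelle, H. (2005). Deciding regular grammar logics with
converse through first-order logic. \emph{Journal of Logic, Language and
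Information}, 14(3). arXiv:cs/0306117.

Durand, B., Romashchenko, A., \& Shen, A. (2012). Fixed-point tile sets and
their applications. \emph{Journal of Computer and System Sciences}, 78(3).

Glimm, B., Horrocks, I., Lutz, C., \& Sattler, U. (2008). Conjunctive query
answering for the description logic $\SHIQ$. \emph{Journal of Artificial
Intelligence Research}, 31, 157--204. arXiv:1111.0049.

G\"oller, S. (2008). \emph{Computational Complexity of Propositional Dynamic
Logics}. PhD thesis, Universit\"at Leipzig.

Horrocks, I., Kutz, O., \& Sattler, U. (2006). The even more irresistible
$\mathcal{SROIQ}$. In \emph{Proc.\ KR 2006}.

Horrocks, I., \& Sattler, U. (2004). Decidability of $\SHIQ$ with complex
role inclusion axioms. \emph{Artificial Intelligence}, 160.

Kazakov, Y. (2010). An extension of complex role inclusion axioms in the
description logic $\mathcal{SROIQ}$. In \emph{Proc.\ IJCAR 2010}.

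Kirsten, D., \& Richomme, G. (2001). Decidability equivalence between the
star problem and the finite power problem in trace monoids. \emph{Theory of
Computing Systems}, 34(3).

Kr\"otzsch, M., Rudolph, S., \& Hitzler, P. (2007). Conjunctive queries for a
tractable fragment of OWL 1.1. In \emph{Proc.\ ISWC 2007}.

L\"oding, C., Lutz, C., \& Serre, O. (2007). Propositional dynamic logic with
recursive programs. \emph{Journal of Logic and Algebraic Programming}, 73.

Lutz, C. (2007). Inverse roles make conjunctive queries hard. In
\emph{Proc.\ DL 2007}.

Rivest, R. L., \& Schapire, R. E. (1993). Inference of finite automata using
homing sequences. \emph{Information and Computation}, 103(2).

Schmitz, S. (2016). Complexity hierarchies beyond Elementary. \emph{ACM
Transactions on Computation Theory}, 8(1).

Stockmeyer, L. J. (1974). \emph{The Complexity of Decision Problems in
Automata Theory and Logic}. PhD thesis, MIT.

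Zetzsche, G., Kuske, D., \& Lohrey, M. (2017). On Boolean closed full trios
and rational Kripke frames. \emph{Theory of Computing Systems}, 60(3).

Zimin, A. I. (1982). Blocking sets of terms. \emph{Matematicheskii Sbornik},
119(3).
\endgroup

\end{document}
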